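# How Slow Must the Third Timescale Be? A Sharp Threshold and Exact Rates for the Multiplier in Constrained Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained actor-critic updates its Lagrange multiplier more slowly than its policy, so that the multiplier should ascend the dual function. We ask how much slower it must be. We study the three-timescale algorithm analysed by Panda and Bhatnagar (2024), with a tabular softmax actor, a TD(0) critic and Markovian sampling, on average-cost problems with one nondegenerate binding constraint. The answer depends on the number $K$ of actions at the state where the optimal policy randomises, although only two of them are worth playing. For actor and multiplier step sizes of order $n^{-\sigma}$ and $n^{-\beta}$, in a range containing their recommended exponents, the threshold is
$$\frac{\beta-\sigma}{1-\sigma}=\frac{6(K-2)}{7K-6}.$$
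Below it, the multiplier almost surely fails to converge to the dual optimum. Above it, the multiplier converges almost surely if it is projected onto a short interval around that optimum. We also find the exact exponents of its error and of the constraint violation on convergent runs. At the exponents that give $\tilde{\mathcal O}(\epsilon^{-2.5})$ complexity for stationarity, such a run needs $\epsilon^{-15(3K-2)/(K+6)+o(1)}$ samples to become $\epsilon$-feasible on average.

## 1 Introduction

In a constrained Markov decision process (C-MDP), an agent minimises one long-run cost while keeping another below a threshold (Altman, 1999). The constrained actor-critic (C-AC) algorithm handles the constraint through a Lagrange multiplier. Its critic, actor and multiplier use step sizes of order $n^{-\omega}$, $n^{-\sigma}$ and $n^{-\beta}$, where $\omega<\sigma<\beta$.

Panda and Bhatnagar (2024) proved that, with $(\omega,\sigma,\beta)=(0.4,0.6,1)$, the squared policy gradient of the Lagrangian reaches $\epsilon$ within $\tilde{\mathcal O}(\epsilon^{-2.5})$ samples. Their argument uses only that the multiplier is bounded and moves slowly, so it does not say where the multiplier goes.

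The usual reasoning is that the multiplier sees an equilibrated actor, and that any $\beta>\sigma$ will therefore bring it to the dual optimum $\gamma^*$. We show that this is false for softmax policies, and we find the correct condition. It is governed by the exponent
$$\lambda=\frac{(7K-6)(\beta-\sigma)-6(K-2)(1-\sigma)}{6(3K-2)}.\tag{1}$$

**Table 1: Dependence on the number of actions.**

| $K$ | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Critical value of $(\beta-\sigma)/(1-\sigma)$ | 0 | 2/5 | 6/11 | 3/4 | 6/7 |
| Complexity exponent for stationarity at $(0.4,0.6,1)$ (Panda and Bhatnagar, 2024; upper bound) | 2.5 | 2.5 | 2.5 | 2.5 | 2.5 |
| Complexity exponent for feasibility at $(0.4,0.6,1)$ (this work; exact on convergent runs) | 7.5 | 35/3 | 15 | 26.25 | 45 |

Under the assumptions of Section 4.1, our contributions are as follows.

*(a)* If $\lambda<0$, the multiplier almost surely does not converge to $\gamma^*$, despite polynomial separation of the timescales.

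*(b)* If $\lambda>0$, it converges almost surely when its projection interval is short and contains $\gamma^*$ in its middle third. The threshold is therefore sharp.

*(c)* If $\lambda>0$, then on convergent runs the multiplier's error has exponent exactly $\lambda$. The running average of the constraint violation has exponent exactly $1-\beta+\lambda$.

Adding a useless action changes neither the optimal policy nor $\gamma^*$. By (1), it does change the rate, and it can destroy convergence.

**Notation.** Both $X\lesssim Y$ and $X=\mathcal O(Y)$ mean $|X|\le CY$ for a constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. We write $\Delta X_n=X_{n+1}-X_n$, $x_\pm=\max(\pm x,0)$ and $\bar p=1-p$.

## 2 Related Work

Actor-critic methods with a slow multiplier go back to Borkar (2005). They were developed by Bhatnagar (2010), Bhatnagar and Lakshmanan (2012) and Tessler et al. (2019). Those asymptotic analyses keep the actor's parameters in a compact set, so our results do not contradict them. The actor of Panda and Bhatnagar (2024) is unprojected, as is ours.

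Panda and Bhatnagar (2025) report $\tilde{\mathcal O}(\epsilon^{-2})$ complexity for a constrained critic-actor variant. Upper bounds on optimality gap and violation are known for other primal-dual actor-critic methods (Zeng et al., 2021; Xu et al., 2025; Naskar and Aggarwal, 2026). We know of no earlier exact rate for the multiplier of C-AC, and no earlier condition for its convergence that involves the number of actions.

Oscillation of Lagrangian methods is well known, and several remedies exist (Stooke et al., 2020; Moskovitz et al., 2023; Lu et al., 2026). Energy functions describe similar cycles in zero-sum games (Mertikopoulos et al., 2018). The closest dynamical study is that of Baelde (2026), who analyses resonance in a linearised primal-dual loop with constant step sizes. His Lagrangian is strictly curved in the policy, so a slow multiplier gives an overdamped loop. In our setting the curvature along the optimal face is zero.

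We borrow several tools:

- Conservation of the sum of softmax logits is used by Agarwal et al. (2021).
- Noise reduction by Poisson's equation follows Benveniste et al. (1990).
- The order-of-step-size bias under Markovian sampling is studied by Huo et al. (2023).
- Our energy identities are stochastic versions of classical virial and adiabatic-invariant calculations (Arnold, 1989).
- Lemma 6 is a trap-avoidance result in the spirit of Pemantle (1990).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Processes

The state space $\mathcal S$ and the action sets $\mathcal A(s)$ are finite. At time $n$ the agent takes action $a_n$ in state $s_n$. It then observes $s_{n+1}$ and bounded random costs $q(n),h(n)$, whose joint law given the past depends only on $(s_n,a_n)$.

The policy is $\pi_\theta(j|s)\propto e^{\theta(s,j)}$, and $\Psi_{sj}=\nabla_\theta\log\pi_\theta(j|s)$. The stationary distribution under a policy $\pi$ is $\mu_\pi$.

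### 3.2 The Objective and Lagrange Relaxation

Let $J(\pi)$ and $G(\pi)$ be the long-run averages of $q$ and $h$. We minimise $J$ subject to $G\le\alpha$. The Lagrangian is $L(\pi,\gamma)=J(\pi)+\gamma(G(\pi)-\alpha)$, with differential value function $V^{\pi,\gamma}$ and advantage function $A^{\pi,\gamma}$. We write $\nabla L$ for its gradient in $\theta$. The standard policy gradient and performance difference identities are
$$\frac{\partial L}{\partial\theta(s,j)}=\mu_\pi(s)\pi(j|s)A^{\pi,\gamma}(s,j),\qquad L(\pi',\gamma)-L(\pi,\gamma)=\sum_{s,j}\mu_{\pi'}(s)\pi'(j|s)A^{\pi,\gamma}(s,j).\tag{2}$$

### 3.3 The Constrained Actor-Critic Algorithm

Let $f_s$ be the critic's features. Let $\Gamma$ project onto a compact convex set $\mathcal C$, and let $\hat\Gamma$ project onto a closed interval $I\subseteq[0,M]$.

**Algorithm 1 (C-AC).** From arbitrary initial values, sample $a_n\sim\pi_{\theta_n}(\cdot|s_n)$ and set
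$$
\begin{aligned}
C_n&=q(n)+\gamma(n)(h(n)-\alpha), &\delta_n&=C_n-L_n+v_n^\top(f_{s_{n+1}}-f_{s_n}),\\
L_{n+1}&=L_n+a(n)(C_n-L_n), & v_{n+1}&=\Gamma\big(v_n+a(n)\delta_nf_{s_n}\big),\\
U_{n+1}&=U_n+a(n)(h(n)-U_n), &\theta_{n+1}&=\theta_n-b(n)\delta_n\Psi_{s_na_n},\\
\gamma(n+1)&=\hat\Gamma\big(\gamma(n)+c(n)(U_n-\alpha)\big).
\end{aligned}
$$

Here $a(n)=c_a(1+n)^{-\omega}$, $b(n)=c_b(1+n)^{-\sigma}$ and $c(n)=c_c(1+n)^{-\beta}$. With $I=[0,M]$, this is Algorithm 1 of Panda and Bhatnagar (2024), except that they print the actor step with a plus sign. We use the descent sign because $q$ is a cost.

## 4 Convergence Results

### 4.1 Assumptions and Basic Results

**Assumption 1.** Every stationary policy induces an irreducible chain.

**Assumption 2 (no approximation error).** The features lie in $\mathbb R^{|\mathcal S|-1}$, and their coordinates together with the constant function span $\mathbb R^{\mathcal S}$. Define $v^*(\pi,\gamma)$ by $f_s^\top v^*=V^{\pi,\gamma}(s)+\text{const}$. It lies in the interior of $\mathcal C$ for every $\pi$ and every $\gamma\in[0,M]$.

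**Assumption 3 (nondegenerate binding constraint).** For some $\gamma^*$ in the interior of $I$, exactly two deterministic policies $\pi^1,\pi^2$ minimise $L(\cdot,\gamma^*)$, and $G(\pi^2)<\alpha<G(\pi^1)$.

In other words, the piecewise linear dual function peaks at a kink where only two lines meet.

**Assumption 4 (random costs).** The conditional variance of $q(n)$ given $(s_n,a_n,s_{n+1},h(n))$ is bounded below by a positive constant.

**Assumption 5 (step sizes).**
$$1-\sigma\le\omega\le 2\sigma/3,\qquad \sigma<\beta\le1,\qquad \sigma+\beta>1+\omega,\qquad 3\sigma+\beta<3.$$
If $\omega=1-\sigma$ and the transition probabilities depend on the action, then $c_a$ is sufficiently small, given the problem, the features, $c_b$ and $c_c$.

The allowed exponents include $(0.4,0.6,\beta)$ for $0.8<\beta\le1$. They also include $(1/3,2/3,\beta)$ for $2/3<\beta<1$, a family that crosses the threshold for every $K\ge3$.

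These assumptions are in force throughout. By Assumption 1, $\mu_\pi$ is bounded away from zero. Also $\mu_\pi$, $L$, $A^{\pi,\gamma}$, $v^*$ and normalised solutions of Poisson's equation are smooth on the compact set of policies.

Call a pair $(s,j)$ *used* if $\pi^1$ or $\pi^2$ plays it. The *edge* is the set of policies supported on used pairs. Put
$$A^*=A^{\pi^1,\gamma^*},\qquad L^*=L(\pi^1,\gamma^*),\qquad D=G(\pi^1)-G(\pi^2),\qquad p^*=\frac{\alpha-G(\pi^2)}{D}.$$

**Proposition 1.** *The policies $\pi^1,\pi^2$ differ at a single state $s^*$, where we label their actions $1,2$. The function $A^*$ is zero on used pairs and positive on the others. Put $T_i=1/\mu_{\pi^i}(s^*)$ and*
$$p=\frac{T_1\pi(1|s^*)}{T_1\pi(1|s^*)+T_2\pi(2|s^*)}.$$
*On the edge, $\mu_\pi=p\mu_{\pi^1}+\bar p\mu_{\pi^2}$, $G-\alpha=D(p-p^*)$ and $L=L^*+D(\gamma-\gamma^*)(p-p^*)$.*

*Proof.* Applying (2) to single-state changes of $\pi^1$ gives $A^*\ge0$. By (2) again, the minimisers of $L(\cdot,\gamma^*)$ are the policies supported on the zeros of $A^*$. Only two of them are deterministic, so one state has two zeros and each other state has one. Finally, mix the stationary state-action laws of $\pi^1,\pi^2$ with weights $p,\bar p$. The mixture is stationary and has conditional action law $\pi$. ∎

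**Proposition 2.** *Uniformly for bounded $\gamma$, $\|\nabla_\theta v^*\|+\|\nabla^2_\theta L\|\lesssim\|\nabla L\|$.*

*Proof.* Differentiating Poisson's equation in $\theta(s,j)$ gives
$$\partial L+(\mathrm{Id}-P_\pi)\,\partial V=\mathbf 1_{\{s\}}\,\pi(j|s)A^{\pi,\gamma}(s,j),$$
where $P_\pi$ is the transition matrix. The right side is $\mathcal O(\|\nabla L\|)$ by (2), and hence so are $\partial v^*$ and $\partial A^{\pi,\gamma}$. Now differentiate the first formula in (2), using that $\log(\mu_\pi(s)\pi(j|s))$ has bounded gradient. ∎

From now on $K=|\mathcal A(s^*)|$, and $\lambda$ is given by (1).

### 4.2 Convergence of the Multiplier

**Theorem 1.** *There is a constant $\eta_0>0$ for which the following hold almost surely.*

*(a) If $\lambda<0$, then $\limsup_n|\gamma(n)-\gamma^*|\ge\eta_0$.*

*(b) If $\lambda>0$ and $\limsup_n|\gamma(n)-\gamma^*|<\eta_0$, then for both signs*
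$$\limsup_{n\to\infty}\frac{\log(\gamma(n)-\gamma^*)_\pm}{\log n}=-\lambda .$$

**Theorem 2.** *Let $\lambda>0$. There is $\eta_1>0$ such that, if $I$ has length at most $\eta_1$ and contains $\gamma^*$ in its middle third, then $\gamma(n)\to\gamma^*$ almost surely, from every initial condition.*

**Remark 1.** In Theorem 2 the projection $\hat\Gamma$ acts only finitely often. Hence, for every $\delta>0$, there are a starting time and starting values from which it never acts, with probability at least $1-\delta$. From there, the algorithm with $I=[0,M]$ also converges with probability at least $1-\delta$.

### 4.3 Constraint Violation and Sample Complexity

**Corollary 1.** *Let $\lambda>0$, and let $T(\epsilon)$ be the last $n$ for which $\frac1n\sum_{i<n}h(i)>\alpha+\epsilon$. Almost surely on the event $\gamma(n)\to\gamma^*$,*
$$T(\epsilon)=\epsilon^{-1/(1-\beta+\lambda)+o(1)}\qquad\text{as }\epsilon\to0.$$
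*For $(\omega,\sigma,\beta)=(0.4,0.6,1)$, the exponent $1/(1-\beta+\lambda)$ equals $15(3K-2)/(K+6)$.*

### 4.4 Proof Sketch for Theorems 1 and 2

This subsection is a guide to the complete proofs in the appendix.

Put $x=\gamma-\gamma^*$ and $z=\log(p/\bar p)$, and let $m$ be the mean of the two used logits at $s^*$. The logits at $s^*$ have a constant sum. As the unused ones fall, $m$ must therefore rise, at some rate $g$. The more probable used action receives more of this gain. To leading order,
$$\dot z=-2b(n)\,p\bar pDx+2(p-\bar p)g,\qquad \dot x=c(n)D(p-p^*),\qquad \dot m=g .$$

This is an oscillator whose energy $H$ has kinetic part $b(n)x^2/(2c(n))$. The growth of $b(n)/c(n)$ feeds the kinetic part, and $g$ feeds the potential part. The kinetic share of $H$ averages $1/3$ in time, but $1/2$ when time is weighted by $g$. These two averages give
$$\log H\approx\tfrac13(\beta-\sigma)\log n+m.$$

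The conservation law also gives $g\approx b(n)e^{-Km/(K-2)}/\sqrt H$ on average. Since $m$ grows logarithmically, this must be of order $1/n$. Solving the two relations gives $H\approx n^{\beta-\sigma-2\lambda}$, so $x$ has amplitude $n^{-\lambda}$.

## 5 An Example

Take one state and $\alpha=1/2$. The mean costs $(q,h)$ are $(1,1)$ for action 1, $(2,0)$ for action 2, and $(4,0)$ for each of $K-2$ further actions. Add uniform noise on $[-1,1]$ to $q$. For every $K$, the optimal policy mixes actions 1 and 2 equally, and $\gamma^*=1$.

Use $(\omega,\sigma,\beta)=(0.4,0.6,0.85)$ and a short interval $I$ centred at 1. By (1), the multiplier converges to 1 almost surely if $K\le5$. If $K\ge6$, it almost surely does not.

## 6 Conclusions

With a softmax actor, the separation that the multiplier needs depends on how many actions the actor is discarding. So does its rate of convergence. Exponents tuned for stationarity can be very slow for feasibility.

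We have not settled the critical case $\lambda=0$, or global convergence on a long projection interval when $\lambda>0$. Several constraints and step sizes outside Assumption 5 also remain open.

# Appendix

## A Preliminaries

We abbreviate $a(n),b(n),c(n)$ to $a,b,c$ and put $r=c/b$. The history up to and including $s_n$ is $\mathcal F_n$. Positive constants $\epsilon_1,\epsilon_2,\dots$ are local to each proof. Assumption 5 implies
$$\tfrac35\le\sigma<\tfrac34,\qquad\omega<\tfrac12,\qquad b^2\lesssim a^3,\qquad ab\lesssim\tfrac1n,\qquad \frac{bc}{a}=o\!\left(\tfrac1n\right),\qquad\sum_n\Big(b^2+\frac{bc}{a}\Big)<\infty .$$

We use the following form of the Robbins–Siegmund theorem. Let $X_n,X'_n,X''_n\ge0$ be adapted and satisfy $\mathbb E[X_{n+1}|\mathcal F_n]\le(1+X'_n)X_n-X''_n$. Then $\sum X''_n<\infty$ almost surely on the event $\sum X'_n<\infty$.

### A.1 The Critic

Let
$$e_n=\big(L_n-L(\theta_n,\gamma(n)),\ v_n-v^*(\theta_n,\gamma(n))\big).$$
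Let $e'_n$ be this error after one unprojected update of $(L_n,v_n)$, with $\theta_n$ and $\gamma(n)$ held fixed. Writing $(s,s')=(s_n,s_{n+1})$,
$$e'_n=(\mathrm{Id}-a\mathbf A)e_n+a\mathbf b,\qquad \mathbf A=\begin{pmatrix}1&0\\ f_s&f_s(f_s-f_{s'})^\top\end{pmatrix}.\tag{3}$$
The vector $\mathbf b$ is bounded and has stationary mean zero. It is affine in $q(n)$ with slope $(1,f_s)$.

The stationary mean of the lower right block of $\mathbf A$ has quadratic form $\frac12\mathbb E(v^\top(f_s-f_{s'}))^2$. This is uniformly positive definite by Assumptions 1 and 2. Giving the first coordinate a large weight produces an inner product in which the stationary mean $\bar{\mathbf A}$ satisfies $\langle e,\bar{\mathbf A}e\rangle\gtrsim\|e\|^2$ for all policies. We use this inner product for $e_n$.

**Lemma 1.** *For every $\epsilon>0$, almost surely $\|e_n\|+|U_n-G(\theta_n)|\le\sqrt a\,n^{\epsilon}$ for all large $n$.*

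*Proof.* The error is bounded, projection does not increase it, and its target moves by $\mathcal O(b)$. Hence
$$\|e_{n+1}\|^2\le\|e_n\|^2+2a\langle e_n,\mathbf b-\mathbf Ae_n\rangle+\mathcal O(b\|e_n\|+a^2).$$

With all parameters frozen at time $n$, let $\phi_n$ solve Poisson's equation for the function $s\mapsto2\mathbb E[\langle e_n,\mathbf b-\mathbf Ae_n\rangle|s_n=s]$. Then $\phi_n=\mathcal O(\|e_n\|)$ and $\phi_{n+1}-\phi_n=\mathcal O(a)$. For large $n$,
$$Z_n:=\|e_n\|^2+a\phi_n(s_n)+a\asymp\|e_n\|^2+a .$$
Young's inequality and $b^2/a\lesssim a^2$ give
$$Z_{n+1}\le(1-\epsilon_1a)Z_n+\mathcal O(a^2)+\big(\text{a martingale difference of size }\mathcal O(a\sqrt{Z_n})\big).$$
Raising this to an integer power $k$,
$$\mathbb E[Z_{n+1}^k|\mathcal F_n]\le(1-\epsilon_1a)Z_n^k+\mathcal O(a^2Z_n^{k-1})\le(1-\epsilon_1a/2)Z_n^k+\mathcal O(a^{k+1}).$$
Since $\omega<1$, it follows that $\mathbb EZ_n^k=\mathcal O(a^k)$ for every $k$. Markov's inequality and Borel–Cantelli give the bound on $e_n$. The same argument applies to $U_n$, whose recursion has the form of that for $L_n$. ∎

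Fix a sufficiently small $\epsilon_0>0$, depending only on $\omega,\sigma,\beta$. Call $n$ *good* if the bound of Lemma 1 holds at $n$ with $\epsilon=\epsilon_0$. At large good times the projection $\Gamma$ is inactive.

### A.2 Reduction to Martingale Noise

Let $\varpi_n=\Delta\gamma(n)-c(U_n-\alpha)=\mathcal O(c)$ be the correction made by $\hat\Gamma$.

**Lemma 2.** *There are smooth functions $B_{s,j}(\pi,\gamma,a)$, defined for small $a\ge0$, with*
$$B_{s,j}=\mu_\pi(s)A^{\pi,\gamma}(s,j)+\mathcal O(a),\qquad\sum_j\pi(j|s)B_{s,j}=0 .$$
*There are also adapted sequences $\tilde\theta_n=\theta_n+o(1)$ and $\tilde\gamma_n=\gamma(n)+\mathcal O(c/a)$, and bounded martingale differences $\mathcal M,\mathcal M'$, such that at all large good times*
$$
\begin{aligned}
\Delta\tilde\theta_n(s,j)&=-b\,\pi(j|s)B_{s,j}+b\,\mathcal M_{n+1}(s,j)+\mathcal O(b\rho_n),\\
\Delta\tilde\gamma_n&=c\,(G-\alpha)+\varpi_n+c\,\mathcal M'_{n+1}+\mathcal O(\sqrt r\,b\rho_n),
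\end{aligned}\tag{4}
$$
*where*
$$\rho_n=n^{-1/2-\epsilon_0}+\frac ba\|\nabla L\|^2+\frac ca|G-\alpha| .$$
*Here $\pi,B,G,\nabla L$ are evaluated at $(\tilde\theta_n,\tilde\gamma_n)$, and the constants are deterministic. Moreover:*

*(a) $\sum b\rho_n<\infty$ almost surely.*

*(b) When $s_n=s^*$, the conditional variance of $\mathcal M_{n+1}(s^*,1)-\mathcal M_{n+1}(s^*,2)$ is $\gtrsim\min_{j=1,2}\pi(j|s^*)$.*

*(c) The $\mathcal O(a)$ term in $B$ is absent if the transitions do not depend on the action.*

*Proof.* **Step 1: Poisson's equation for the state and the critic error.** We have $\mathbb E[\Delta\theta_n|\mathcal F_n]=-bF(s_n,e_n)$, where $F(i,e)=F^0(i)+F^1(i)e$ and
$$F^0_{s,j}(i)=\mathbf 1\{i=s\}\,\pi(j|s)A^{\pi,\gamma}(s,j).$$
Row $(s,j)$ of $F$ is $\pi(j|s)$ times a smooth function, and these rows sum to zero over $j$.

Freeze $(\pi,\gamma,a)$. We seek a function
$$\phi(i,e)=\phi^0(i)+\big(\Lambda/a+\Lambda'(i)\big)e$$
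and a vector $\bar F$ such that $\phi(i,e)-\mathbb E[\phi(s',e')|i]=F(i,e)-\bar F$, with $e'$ given by (3). We normalise $\phi^0$ and $\Lambda'$ to have $\mu_\pi$-mean zero. The part of the equation that is linear in $e$ reads
$$(\mathrm{Id}-P_\pi)\Lambda'(i)+\Lambda\,\mathbb E[\mathbf A|i]+a\,\mathbb E[\Lambda'(s')\mathbf A|i]=F^1(i).$$

At $a=0$ this linear system has a unique solution. Indeed, averaging under $\mu_\pi$ determines $\Lambda$ because $\bar{\mathbf A}$ is invertible, and Poisson's equation then determines $\Lambda'$. By compactness, the system has a unique solution for all small $a$, smooth in $(\pi,a)$.

The constant part is an ordinary Poisson equation for $\phi^0$. It is solvable with
$$\bar F=\nabla L+a\,\mathbb E_{\mu_\pi}[\Lambda'(s')\mathbf b].$$
The construction is linear and acts row by row. Hence $B_{s,j}=\bar F_{s,j}/\pi(j|s)$ has the stated properties. If the transitions do not depend on the action, then $F^1=0$, which proves (c).

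**Step 2: the actor.** Let $\phi_n$ be the solution for $(\pi_{\theta_n},\gamma(n),a(n))$, and put $\tilde\theta_n=\theta_n-b\,\phi_n(s_n,e_n)$. The quantity
$$\Delta\theta_n-b\big[\phi_n(s_{n+1},e'_n)-\phi_n(s_n,e_n)\big]$$
is $\mathcal O(b)$ and has conditional mean $-b\bar F$. It exceeds $\Delta\tilde\theta_n$ by
$$b(n+1)\phi_{n+1}(s_{n+1},e_{n+1})-b\,\phi_n(s_{n+1},e'_n).$$
At a large good time this excess equals
$$\frac ba\big[\varphi(\theta_{n+1},\gamma(n+1))-\varphi(\theta_n,\gamma(n))\big]+\mathcal O\Big(b^2+\frac b{an}\Big),$$
where $\varphi(\theta,\gamma)=\Lambda(\pi_\theta,a)\big[(L_n,v_n)-(L,v^*)(\theta,\gamma)\big]$. In obtaining this, replacing $(L_{n+1},v_{n+1})$ by $(L_n,v_n)$ costs $\mathcal O((b/a)\cdot ab)=\mathcal O(b^2)$.

By Proposition 2, $\nabla_\theta\varphi=\mathcal O(\|e_n\|+\|\nabla L\|)$ at $(\theta_n,\gamma(n))$. The same bound holds for $F(s_n,e_n)$. By Taylor's formula, the first term of the excess is therefore a martingale difference of size $\mathcal O(b^2/a)=o(b)$, plus
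$$\mathcal O\Big(\frac{b^2}a\big(\|e_n\|^2+\|\nabla L\|^2\big)+\frac{bc}a|U_n-\alpha|+b^2\Big).$$
We collect all the martingale differences into $b\,\mathcal M_{n+1}$.

**Step 3: the multiplier.** Let $V_h^\pi$ be the differential value function for the cost $h$, and put
$$\tilde\gamma_n=\gamma(n)+\frac ca(U_n-\alpha)+c\,V_h^{\pi_{\theta_n}}(s_n).$$
Since $c(U_n-\alpha)+(c/a)\Delta U_n=c(h(n)-\alpha)$, Poisson's equation gives
$$\Delta\tilde\gamma_n=c(G(\theta_n)-\alpha)+\varpi_n+c\,\mathcal M'_{n+1}+\mathcal O\big(cb+c/(an)\big).$$

**Step 4: the remainders.** We have
$$\tilde\theta_n-\theta_n=\mathcal O\Big(\frac ba\|e_n\|+b\Big),\qquad\tilde\gamma_n-\gamma(n)=\mathcal O\Big(\frac ca|U_n-\alpha|+c\Big).$$
Both are $\mathcal O(\sqrt a)$. We now evaluate the drifts at $(\tilde\theta_n,\tilde\gamma_n)$, using $\nabla_\theta\bar F=\mathcal O(\|\nabla L\|+a)$ from Proposition 2. The total errors in the two lines of (4), divided by $b$ and by $\sqrt r\,b$ respectively, are
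$$\mathcal O\Big(b+\frac1{an}+\frac ba\big(\|e_n\|^2+\|\nabla L\|^2\big)+\frac ca|U_n-\alpha|+\frac{\sqrt{bc}}a\|e_n\|\Big).$$
At good times this is $\mathcal O(\rho_n)$, because $\sigma$, $1-\omega$ and $(\sigma+\beta-\omega)/2$ all exceed $1/2$. This proves (4).

**Step 5: proof of (a).** By (4), $\Delta L(\tilde\theta_n,\tilde\gamma_n)$ equals
$$-(1+o(1))\,b\|\nabla L\|^2+\mathcal O\big(ab+c+bn^{-1/2-\epsilon_0}\big)$$
plus a martingale difference of size $\mathcal O(b)$. Multiply by the decreasing sequence $b/a$ and sum by parts. Since $L$ is bounded, we obtain $\sum(b^2/a)\|\nabla L\|^2<\infty$. This gives (a).

**Step 6: proof of (b).** Condition also on $a_n$, $s_{n+1}$ and $h(n)$. Then $\mathcal M_{n+1}$ is affine in $q(n)$, with slope $-\Psi_{s^*a_n}-\Lambda(1,f_{s^*})+o(1)$. Consider coordinate $(s^*,1)$ of this slope minus coordinate $(s^*,2)$. Its values for $a_n=1$ and $a_n=2$ differ by $2+o(1)$, so one of them has magnitude at least $1/2$. Assumption 4 now gives (b). ∎

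## B Proof of Theorems

From here on, all quantities are evaluated at $(\tilde\theta_n,\tilde\gamma_n)$. The actor update preserves $\sum_j\theta_n(s,j)$. We may take this sum to be zero without changing the policies. Define
$$x=\tilde\gamma-\gamma^*,\qquad\xi=\frac x{\sqrt r},\qquad z=\tilde\theta(s^*,1)-\tilde\theta(s^*,2)+\log\frac{T_1}{T_2},\qquad m=\frac{\tilde\theta(s^*,1)+\tilde\theta(s^*,2)}2 .$$
Then $p=1/(1+e^{-z})$. Let $z^*$ correspond to $p^*$.

Let $u$ be the sum of $\pi(j|s)$ over unused pairs. For these pairs put
$$\nu_{s,j}=e^{\tilde\theta(s,j)-\tilde\theta(s,\pi^1(s))}\quad(s\ne s^*),\qquad\nu_{s^*,j}=e^{\tilde\theta(s^*,j)-m},$$
and set
$$W=\frac1{\sqrt{T_1T_2}}\sum_{j\ge3}A^*(s^*,j)\,\nu_{s^*,j}.$$

A run is in **regime $\eta$** if $|x_n|\le\eta$ for all large $n$ and one of the following holds:

- **(i)** $\varpi_n=0$ for all large $n$;
- **(ii)** $I$ has length $\eta$ and contains $\gamma^*$ in its middle third.

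Lemmas 3–7 hold almost surely in regime $\eta$, for every sufficiently small $\eta$. Their estimates are for large $n$, where "large" may depend on the run and on $\eta$. Unless stated otherwise, their constants are deterministic, independent of $\eta$, and uniform over $c_a\le1$. The constants of the remainders in (4) enter only through negligible terms.

Write $X_n\simeq Y_n$ if $\sum(X_n-Y_n)$ converges. For a function $f$, let $\dot f$ denote its first-order change under (4), including any explicit dependence on $n$, with the martingale and remainder terms omitted.

Both $\tilde\theta$ and $\xi$ have increments $\mathcal O(b)$. Hence $\Delta f\simeq\dot f$ whenever the first two derivatives of $f$ in $(\tilde\theta,\xi)$ are bounded along the run. This follows from Taylor's formula, $\sum b^2<\infty$, Lemma 2(a) and martingale convergence. The same holds when $f$ is bounded and carries a prefactor that is a power of $n$.

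### B.1 Decay of the Unused Actions

**Lemma 3.**

*(a) No pair $(s,j)$ has $\limsup_nB_{s,j}<0$.*

*(b) $u\to0$, and $\nu_{s,j}\lesssim1/(nb)$ for $s\ne s^*$.*

*(c) $W^2\lesssim\eta r$ and $m\lesssim\log n$. If $K\ge3$, then $\log W=-\frac K{K-2}m+\mathcal O(1)$. If $K=2$, then $m\to0$.*

*(d) If $z$ is bounded, then so is $nbW$.*

*Proof.* **Step 1: a clock for each state.** Adding to $\tilde\theta$ the tail of a convergent series gives a sequence $\hat\theta=\tilde\theta+o(1)$ with $\Delta\hat\theta(s,j)=-b\pi(j|s)B_{s,j}$ exactly. Fix $s$ and put
$$w_j=e^{-\hat\theta(s,j)},\qquad Z=\sum_je^{\tilde\theta(s,j)},\qquad\tau_n=\sum_{i<n}\frac{b(i)}{Z_i}.$$
Then
$$\Delta w_j=(1+o(1))B_{s,j}\,\Delta\tau,\qquad\prod_jw_j\to1.\tag{5}$$
Suppose $\tau$ were bounded. Then every $w_j$ would be bounded above, and hence, by the product relation, bounded away from zero. So $Z$ would be bounded, contradicting $\sum b=\infty$. Thus $\tau\to\infty$. Part (a) follows because $w_j>0$.

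**Step 2: localisation.** Call $\pi$ *critical* if $\pi(j|s)A^{\pi,\gamma^*}(s,j)=0$ for all pairs. A policy whose support lies within that of a critical policy solves the same Poisson equation. So the critical set is a finite union of closed faces, and $L(\cdot,\gamma^*)$ and $A^{\cdot,\gamma^*}$ are constant on each connected component. One component is the edge. On every other component the advantage has a negative entry, by (2).

Choose $\epsilon_1$ so that the $2\epsilon_1$-neighbourhoods of the components are disjoint, and so that within them the nonzero advantages stay away from zero for $\gamma$ near $\gamma^*$. We have
$$\Delta L(\tilde\theta,\gamma^*)\simeq-b\big(\|\nabla L(\tilde\theta,\gamma^*)\|^2+\mathcal O(\eta)\big).$$
The gradient norm is a continuous function of the policy and vanishes only on the critical set. Moving from distance $\epsilon_1$ to distance $2\epsilon_1$ from a component requires $\sum b\gtrsim1$. At late times, such a move lowers $L(\cdot,\gamma^*)$ by at least a fixed $\epsilon_2>0$.

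Choose smaller neighbourhoods on which $L(\cdot,\gamma^*)$ varies by less than $\epsilon_2/4$. For small $\eta$, the drift outside them is at most $-\epsilon_3b$, so they are visited infinitely often. A late trip from one of them out to distance $2\epsilon_1$ must end near a component with a strictly smaller value of $L$. Only finitely many such trips can occur.

The policy therefore eventually stays within $2\epsilon_1$ of one component. By (a), this component is the edge. Hence $B_{s,j}\asymp1$ and $w_j\asymp\tau$ for unused pairs. The product relation gives $Z\gtrsim1$, so $u\to0$ and $\tau\lesssim n$.

**Step 3: rates.** Let $s\ne s^*$ have $k\ge2$ actions. By (5), its used action has $1/w\asymp\tau^{k-1}\asymp Z$. Hence $\Delta(\tau^k)\gtrsim b$, and $\nu_{s,j}\asymp\tau^{-k}\lesssim1/(nb)$. This completes (b).

At $s^*$, (5) gives $e^{2m}\asymp\tau^{K-2}$. If $K=2$, then $m\to0$ and $W=0$. If $K\ge3$, then $W\asymp\tau^{-K/2}$.

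Since $u\to0$, we have $B_{s^*,1},B_{s^*,2}=\mathcal O(\eta)$, and so $w_1,w_2\lesssim\eta\tau$. As $1/w_1\asymp w_2\tau^{K-2}$, and symmetrically for $1/w_2$, we get $Z\lesssim\eta\tau^{K-1}$. Thus $\tau^K\gtrsim nb/\eta$ and $W^2\lesssim\eta/(nb)\lesssim\eta r$. This proves (c).

If $z$ is bounded, then $Z\asymp e^m\asymp\tau^{K/2-1}$, with constants depending on the bound. Hence $\tau^{K/2}\gtrsim nb$, which proves (d). ∎

### B.2 Energy Identities

Write $\pi_j=\pi(j|s^*)$ and $\bar F_j=\pi_jB_{s^*,j}$. Put
$$g=\frac b2\sum_{j\ge3}\bar F_j\ge0,\qquad d=\frac1n+g .$$
Since $\sum_j\bar F_j=0$, we have $\dot m=g$. Lemma 3 gives $b(u+a)\lesssim d$ and $\sum_{i\le n}d_i\lesssim\log n$. We claim that
$$
\begin{aligned}
\dot z&=-2bp\bar p\,\big(Dx+\mathcal O(u+a)\big)+2(p-\bar p)g, &\qquad \dot W&=\mathcal O(Wg),\\
\dot x&=c\big(D(p-p^*)+\mathcal O(u)\big)+\varpi, & g&=\tfrac12bW\sqrt{p\bar p}\,(1+\mathcal O(\eta)).
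\end{aligned}\tag{6}
$$

For $\dot z$, use the identity
$$\bar F_1-\bar F_2=2(\bar p\bar F_1-p\bar F_2)+(p-\bar p)(\bar F_1+\bar F_2).$$
The ratio
$$\frac{\bar p\bar F_1-p\bar F_2}{p\bar p}=(T_1\pi_1+T_2\pi_2)\Big(\frac{B_{s^*,1}}{T_1}-\frac{B_{s^*,2}}{T_2}\Big)$$
is smooth in $(\pi,\gamma,a)$. By Proposition 1, it equals $Dx$ on the edge when $a=0$.

The formula for $\dot x$ also follows from Proposition 1, and that for $\dot W$ from the definitions. For $g$, use $B_{s^*,j}=\mu_\pi(s^*)(A^*(s^*,j)+\mathcal O(\eta))$ together with
$$\mu_\pi(s^*)\pi_j=(1+\mathcal O(u))\,\nu_{s^*,j}\sqrt{p\bar p/(T_1T_2)}\qquad(j\ge3).\tag{7}$$

Define the potential, the energy and its kinetic share by
$$\Phi(z)=\int_{z^*}^z\frac{p-p^*}{2p\bar p}\,dz,\qquad H=1+\Phi(z)+\frac{\xi^2}2,\qquad\kappa=\frac{\xi^2}{2H}.$$
Thus $x^2=2\kappa rH$. Explicitly, $2\Phi=(1-p^*)e^z+p^*e^{-z}+(1-2p^*)z+\text{const}$. So $\Phi$ is strongly convex, and $1+\Phi\asymp e^{|z|}\asymp1/(p\bar p)$.

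Put $y_1=z+\sinh z$ and $y_2=\sinh(z/2)=\sqrt{p\bar p}\,\sinh z$. Then
$$2p\bar p\,y_1'=1,\qquad 2p\bar p\,y_2'=\tfrac12\sqrt{p\bar p}.$$
Comparing leading terms as $z\to\pm\infty$, and using $1+|z|\lesssim\sqrt H$, shows that
$$(p-\bar p)\Phi',\quad(p-p^*)y_1,\quad(p-p^*)\sinh z\qquad\text{all equal}\qquad(1-\kappa)H+\mathcal O(\sqrt H).\tag{8}$$

Let $\ell=-x\varpi/(rH)$. This is the relative loss of energy caused by the projection.

**Lemma 4.** *At large times with $\varpi\ne0$, we have $rH\asymp\eta^2$ and $\ell\asymp|\varpi|/\eta$. In particular, $\ell\ge0$.*

*Proof.* Only case (ii) needs proof. At such times $\eta/4\le|x|\le\eta$ and $x\varpi<0$. It therefore suffices to bound $E=|z|+\log(r/\eta^2)$ above by a constant.

Consider a late stretch of consecutive times with $E>0$. On it $|z|$ is large, so $z$ has a constant sign. By symmetry take $z>0$. Then $\dot x\ge cD(1-p^*)/2+\varpi$, and $\varpi<0$ only when $x\ge\eta/4$. After an initial phase with $\sum c\lesssim\eta$, we thus have $x\ge\eta/5$ for the rest of the stretch.

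The stretch is finite. Otherwise $\pi\to\pi^1$, where $A^{\pi^1,\gamma}(s^*,2)=-T_2Dx$ by (2), and this contradicts Lemma 3(a). So we may assume that the stretch starts with $E=o(1)$.

By (6) and Lemma 3(c),
$$bp\bar p\asymp\frac c{\eta^2}e^{-E},\qquad g\lesssim\frac c\eta\sqrt\eta\,e^{-E/2}.$$
In the initial phase $\dot E\le\mathcal O(c/\eta)$, so $E$ stays below a constant $C_1$. Afterwards,
$$\dot E\le\frac c\eta e^{-E}\big(-\epsilon_1+\mathcal O(\sqrt\eta\,e^{E/2})\big).$$
For small $\eta$ this is negative as long as $E\le C_1+2$. Hence $E\le C_1+1$ throughout the stretch. ∎

**Lemma 5.** *The quantities*
$$f_1=\frac{xy_1}{DncH},\qquad f_2=\frac{Wxy_2}{2DrH}$$
*are $\mathcal O(\sqrt\eta)$. With $\mathrm{err}=(\sqrt\eta+H^{-1/2})\,d+\sqrt\eta\,\ell$,*
$$
\begin{aligned}
\Delta\log H&\simeq(\beta-\sigma)\kappa/n+2(1-\kappa)g-\ell+\mathcal O(\mathrm{err}),\\
\Delta f_1&\simeq(1-3\kappa)/n+\mathcal O(\mathrm{err}),\\
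\Delta f_2&\simeq(1-2\kappa)g+\mathcal O(\mathrm{err}).
\end{aligned}\tag{9}
$$

*Proof.* We have $y_1\lesssim H$ and $\xi y_2\lesssim H$. So $f_1\lesssim|x|$ and $f_2\lesssim W/\sqrt r\lesssim\sqrt\eta$. The first two derivatives of $\log H$, $f_1$ and $f_2$ in $(z,\xi,\log W)$ are bounded along the run. It therefore suffices to compute the dotted quantities.

In $\dot H=x\dot x/r+(\beta-\sigma)\kappa H/n+\Phi'\dot z$, the terms $\pm bDx(p-p^*)$ cancel. By (6) and (8),
$$\dot H/H=(\beta-\sigma)\kappa/n+2(1-\kappa)g-\ell+\mathcal O(H^{-1/2}d).$$
This is the first line of (9).

Since $bx^2=2c\kappa H$, (6) and (8) also give
$$
\begin{aligned}
(xy_1)^{\textstyle\cdot}&=cDH\big[(1-\kappa)-2\kappa+\mathcal O(H^{-1/2}+u)\big]+\mathcal O\big(H(|x|d+|\varpi|)\big),\\
(xy_2)^{\textstyle\cdot}&=cDH\sqrt{p\bar p}\,\big[(1-\kappa)-\kappa+\mathcal O(H^{-1/2}+u)\big]+\mathcal O\big(\sqrt H(|x|d+|\varpi|)\big).
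\end{aligned}
$$
Multiply these by $1/(DncH)$ and $W/(2DrH)$ respectively. Both factors have logarithmic derivative $\mathcal O(d+\ell)$, which contributes a further $\mathcal O(\sqrt\eta\,(d+\ell))$. The formula for $g$ in (6), together with Lemmas 3 and 4, gives the last two lines of (9). ∎

Combining the three lines of (9) eliminates $\kappa$:
$$\Delta\Big(\log H+\frac{\beta-\sigma}3f_1-f_2\Big)\simeq\frac{\beta-\sigma}{3n}+g-\ell+\mathcal O(\mathrm{err}).\tag{10}$$

### B.3 Divergence of the Energy

**Lemma 6.** $H_n\to\infty$.

*Proof.* **Step 1: large energies grow.** Fix a large constant $R$. For small $\eta$, the right side of (10) is at least $(\beta-\sigma)/(6n)$ whenever $H\ge R$ and $\varpi=0$.

Suppose $H_{n_0}\ge10R$ at a late time $n_0$. Until the projection next acts, induction gives
$$\log H_n\ge\log H_{n_0}-1+\frac{\beta-\sigma}6\log\frac n{n_0}.$$
Just after the projection acts, $H\gtrsim\eta^2/r\to\infty$, and the argument restarts. So either $H\to\infty$, or $H<10R$ eventually. It remains to show that the second event has probability zero.

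By Lemmas 1 and 3, on that event there are integers $C_*$ and $n_0$ such that every $n\ge n_0$ satisfies
$$n\text{ is good},\qquad H_n<10R,\qquad\|\nu_n\|\le C_*n^{\sigma-1}.\tag{11}$$
Fix $C_*$ and a large $n_0$, and stop the process when (11) first fails. We show that it stops almost surely. From here on, constants may depend on $R$, $C_*$ and $c_a$, except where stated.

Before stopping, $x=\mathcal O(\sqrt r)$, so $\varpi=0$. The vector $\bar\nu=(\nu,a)$ satisfies $\|\bar\nu\|\lesssim n^{\sigma-1}\lesssim r$ and $b\|\bar\nu\|\lesssim1/n$.

**Step 2: centring at the moving equilibrium.** For bounded $z$, the policy is a smooth function of $(z,\nu)$, including at $\nu=0$. Put
$$X=G-\alpha,\qquad N=\frac{\bar F_1-\bar F_2}{2p\bar p}=\partial_pL+\mathcal O(a).$$
By (2), (7) and Proposition 1,
$$L=L^*+xX+(\text{a term affine in }p\text{ and linear in }\nu)+W\sqrt{p\bar p}+\mathcal O(\|\nu\|^2).$$
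This expansion may be differentiated in $p$. Since $\sqrt{p\bar p}$ is concave,
$$\partial_pN\le C_0a+\mathcal O\big(\|\nu\|^2+|x|\|\nu\|\big).\tag{12}$$
Here $C_0$ does not depend on $c_a$ or $C_*$, and $C_0=0$ in the case of Lemma 2(c).

At $\bar\nu=0$ we have $X=D(p-p^*)$ and $N=Dx$. By the implicit function theorem, the equations $X=N=0$ have a smooth solution $(z^\circ,x^\circ)(\bar\nu)=(z^*,0)+\mathcal O(\|\bar\nu\|)$. Put
$$\zeta=z-z^\circ,\qquad\chi=\frac{x-x^\circ}{\sqrt r},\qquad p^\zeta=\frac1{1+e^{-z^*-\zeta}}.$$
Then
$$X=D(p^\zeta-p^*)+\mathcal O(\|\bar\nu\||\zeta|),\qquad N=D\sqrt r\,\chi\,(1+\mathcal O(\|\bar\nu\|))+N_0,\tag{13}$$
where $N_0=N(z,x^\circ,\bar\nu)=\mathcal O(\|\bar\nu\||\zeta|)$. By (12), $\zeta N_0\le(C_0a+\mathcal O(\|\bar\nu\|^2))\zeta^2$.

Each $\log\nu_{s,j}$ has drift $\mathcal O(b\|\nu\|)$. So $\Delta(z^\circ,x^\circ)/\sqrt r$ is a martingale difference of size $o(b)$, plus $\mathcal O(bn^{2\sigma-2}/\sqrt r+b\rho_n)$. This error is $\mathcal O(b\rho_n)$ because $3\sigma+\beta<3$. Therefore
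$$\Delta\zeta=-2bp\bar pN+b\mathcal M^\zeta+\mathcal O(b\rho_n),\qquad\Delta\chi=\sqrt{bc}\,X+\frac{(\beta-\sigma)\chi}{2n}+b\mathcal M^\chi+\mathcal O(b\rho_n).\tag{14}$$
The martingale differences $\mathcal M^\zeta,\mathcal M^\chi$ are bounded. By Lemma 2(b), $\mathcal M^\zeta$ has conditional variance $\gtrsim\mathbf 1\{s_n=s^*\}$.

**Step 3: an energy with positive drift.** Let $\epsilon_1=(\beta-\sigma)/(2D)$ and
$$Q=\frac{\chi^2}2+\Phi(z^*+\zeta)+\frac{\epsilon_1\chi\zeta}{n\sqrt{bc}}.$$
Since $n\sqrt{bc}\to\infty$, the function $Q$ is uniformly strongly convex in $(\zeta,\chi)$, and $Q\asymp\zeta^2+\chi^2$.

By (13), the drift terms of (14), together with the explicit dependence of $Q$ on $n$, contribute to $\Delta Q$ at least
$$\frac1n\Big[\frac{\beta-\sigma}2\chi^2+\epsilon_1D\big(\zeta(p^\zeta-p^*)-2p\bar p\chi^2\big)\Big]-C_0ab\,\zeta^2-o(Q/n).$$
The bracket is at least $\epsilon_2Q$, where $\epsilon_2$ does not depend on $C_*$ or on $c_a\le1$. By Assumption 5, $C_0ab\,\zeta^2\le\epsilon_2Q/(2n)$ for large $n$. This is the only place where $c_a$ needs to be small.

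Next, $X\lesssim|\zeta|$ and $\|\nabla L\|\lesssim\sqrt r|\chi|+\|\bar\nu\|$. Hence $\rho_n\lesssim n^{-1/2-\epsilon_0}+(c/a)\sqrt Q$. The remainders in (14) thus contribute $\mathcal O(b\rho_n\sqrt Q)=o(Q/n+b^2)$. Strong convexity now gives
$$\mathbb E[\Delta Q|\mathcal F_n]\ge\frac{\epsilon_2Q}{4n}+\epsilon_3b^2\,\mathbf 1\{s_n=s^*\}-o(b^2).$$

**Step 4: escape.** Let $\phi_n\ge0$ be a bounded solution, smooth in the policy, of Poisson's equation for $\mathbf 1_{\{s^*\}}$ under $\pi_{\theta_n}$. Put
$$t_n=\sum_{i\ge n}b(i)^2\asymp nb^2,\qquad Y_n=Q_n+\epsilon_3b^2\phi_n(s_n)+C_2t_n,$$
where $C_2$ is chosen below. The middle term replaces the indicator in the drift by $\mu_\pi(s^*)$. So there are $\epsilon_4,C_3>0$, independent of $C_2$, with
$$\mathbb E[\Delta Y|\mathcal F_n]\ge\frac{\epsilon_4Q}n+(2\epsilon_4-C_2)b^2,\qquad(\Delta Y)^2\le C_3b^2Q+\mathcal O(b^4).$$
In particular $\Delta Y/Y=o(1)$. Using $1/(1+y)\le1-y+2y^2$ for small $|y|$, we get
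$$\mathbb E\Big[\frac{Y_n}{Y_{n+1}}\,\Big|\,\mathcal F_n\Big]\le1-\frac{\epsilon_4Q}{nY}+\frac{b^2}Y\Big(C_2-\epsilon_4+\frac{2C_3Q}Y\Big).\tag{15}$$

Choose $C_2\ge2C_3+\epsilon_4$, and put $\varrho=1-\epsilon_4/C_2\in(0,1)$. The last bracket in (15) is at most
$$\varrho C_2\Big(1+\frac Q{C_2t_n}\Big)\le\frac{\varrho Y}{t_n}.$$
Also $(t_{n+1}/t_n)^\varrho\le1-\varrho b^2/t_n$. Hence the stopped process $t_n^\varrho/Y_n$ is a nonnegative supermartingale, and so it is almost surely bounded.

On the event that the process never stops, this gives $\sum b^2/Y\lesssim\sum b^2t_n^{-\varrho}<\infty$. Applying the Robbins–Siegmund theorem to $1/Y$ by means of (15) gives $\sum Q/(nY^2)<\infty$. Since $Y$ is bounded, $\sum Q/(nY)<\infty$. Finally,
$$\sum\frac{Y-Q}{nY}\lesssim\sum\frac{b^2}Y<\infty.$$
Adding the last two sums gives $\sum1/n<\infty$, a contradiction. So the process stops almost surely. ∎

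### B.4 The Growth Exponent

**Lemma 7.** *We have $\log(rH_n)\le(-2\lambda+\mathcal O(\sqrt\eta))\log n$. In case (i), $\log(rH_n)=(-2\lambda+\mathcal O(\sqrt\eta))\log n$ and*
$$\sum_{i\le n}\frac{\kappa_i}i=\Big(\frac13+\mathcal O(\sqrt\eta)\Big)\log n.\tag{16}$$

*Proof.* Let $\Pi_n$ be the sum of the $\ell_i$ from a fixed late time up to $n$, and put $\mathcal E_n=\sqrt\eta\,(\log n+\Pi_n)$. Both are nondecreasing. By Lemma 6, $\sum_{i\le n}\mathrm{err}_i\lesssim\mathcal E_n$.

In case (i), $\Pi$ is bounded, so the second line of (9) gives (16). In both cases, summing (10) gives
$$\log H_n=\frac{\beta-\sigma}3\log n+m_n-\Pi_n+\mathcal O(\mathcal E_n).\tag{17}$$
If $K=2$, then $m\to0$ and $\lambda=(\beta-\sigma)/3$, which proves the lemma.

Let $K\ge3$, and put $\psi=\log(nbW/\sqrt H)$. By Lemma 3(c) and (17),
$$\psi_n=k_1\log n-k_2m_n+\frac{\Pi_n}2+\mathcal O(\mathcal E_n),\tag{18}$$
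where
$$k_1=1-\sigma-\frac{\beta-\sigma}6>0,\qquad k_2=\frac{3K-2}{2(K-2)}>1.$$
Since $p\bar p\asymp1/(1+\Phi)$ and $1-\kappa=(1+\Phi)/H$, the formula for $g$ in (6) gives
$$(1-\kappa)g\ \lesssim\ e^\psi/n\ \lesssim\ g.\tag{19}$$

*Upper bound.* Let $n'$ be the last time $i\le n$ with $\psi_i\ge-\sqrt\eta\log i$, or a fixed late time if there is none. By (19), the sum of $(1-\kappa)g$ from $n'$ to $n$ is bounded. Now
$$g=2(1-\kappa)g-(1-2\kappa)g,$$
so the third line of (9) gives $m_n-m_{n'}\lesssim\mathcal E_n$. Applying (18) at time $n'$ and using monotonicity,
$$k_2m_n\le k_1\log n+\Pi_n/2+\mathcal O(\mathcal E_n).\tag{20}$$
Insert this into (17). For small $\eta$ the total coefficient of $\Pi_n$ is negative, so
$$\log H_n\le\Big(\frac{\beta-\sigma}3+\frac{k_1}{k_2}+\mathcal O(\sqrt\eta)\Big)\log n .$$
This is the claimed upper bound, because $r\asymp n^{\sigma-\beta}$ and
$$\frac{\beta-\sigma}3+\frac{k_1}{k_2}=\frac{2K(\beta-\sigma)+6(K-2)(1-\sigma)}{3(3K-2)}=\beta-\sigma-2\lambda .$$

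*Lower bound in case (i).* For $n/2\le i\le n$ we have $m_i\le m_n+1$, since $g\ge0$. By (18), $\psi_i\ge\psi_n-\mathcal O(\sqrt\eta\log n)$. Summing the right inequality of (19) over these $i$ gives
$$e^{\psi_n}n^{-\mathcal O(\sqrt\eta)}\lesssim\sum_{n/2\le i\le n}g_i\lesssim\log n .$$
Hence $\psi_n\le\mathcal O(\sqrt\eta\log n)$. By (18), this is the reverse of (20), and (17) completes the proof. ∎

### B.5 Proof of Theorems 1 and 2

**Theorem 2.** Let $\eta$ be the length of $I$. Every run is in regime $\eta$, case (ii). By Lemma 7, $x_n^2\le2rH_n\le2n^{-2\lambda+\mathcal O(\sqrt\eta)}$. This tends to zero when $\eta$ is small. ∎

**Theorem 1.** Take $\eta_0$ small, and smaller than the distance from $\gamma^*$ to the endpoints of $I$. A run with $\limsup|\gamma(n)-\gamma^*|<\eta_0$ is then in regime $\eta_0$, case (i).

(a) If $\lambda<0$, Lemma 7 gives $rH_n\to\infty$. By (16), $\kappa_n\ge1/4$ infinitely often. So $x^2=2\kappa rH$ is unbounded, a contradiction.

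(b) If $\lambda>0$, Lemma 7 gives $x_n\to0$. The run is then in regime $\eta$ for every $\eta>0$. Letting $\eta\to0$ along a sequence,
$$rH_n=n^{-2\lambda+o(1)},\qquad\sum_{i\le n}\frac{\kappa_i}i\sim\frac13\log n .\tag{21}$$
In particular $|x_n|\le n^{-\lambda+o(1)}$. Note also that $\lambda\le(\beta-\sigma)/3$, so $\beta-\lambda>\omega$.

It remains to show that both signs attain this size. Fix $\epsilon>0$. Since $2p\bar p\,y_1'=1$ and $y_1',y_1''\lesssim H$, equations (4), (6) and (21) give
$$\Delta y_1=-bDx+n^{\beta-\sigma-2\lambda+\epsilon}\,\vartheta_n,\qquad\text{with }\vartheta_n\simeq\mathcal O(d_n).$$
The partial sums of $\vartheta$ are $\mathcal O(\log n)$. Divide by $nbc$ and sum by parts, using $y_1\lesssim H$. Since $\epsilon$ is arbitrary,
$$\Big|\sum_{i<n}\frac{x_i}{i\,c(i)}\Big|\le n^{2\beta-1-2\lambda+o(1)},\qquad\text{where }2\beta-1-2\lambda<\beta-\lambda.\tag{22}$$

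On the other hand, (21) gives $|x_i|\ge\kappa_i\,i^{-\lambda-o(1)}$, and it shows that $\sum\kappa_i/i$ over $n^{1-\epsilon}\le i<n$ tends to infinity. Therefore
$$\sum_{i<n}\frac{|x_i|}{i\,c(i)}=n^{\beta-\lambda+o(1)}.$$
By (22), the same holds with $(x_i)_+$ or $(x_i)_-$ in place of $|x_i|$. The indices below $n^{1-\epsilon}$ contribute a smaller power of $n$. So, for every $\epsilon\in(0,1)$,
$$\max_{n^{1-\epsilon}\le i<n}(x_i)_\pm\ge n^{-\lambda-o(1)}.\tag{23}$$
Finally, $\gamma(n)-\gamma^*=x_n+\mathcal O(n^{\omega-\beta})$, and $\omega-\beta<-\lambda$. ∎

### B.6 Proof of Corollary 1

On the event $\gamma(n)\to\gamma^*$, the projection $\hat\Gamma$ is eventually inactive. Hence, for large $i$,
$$h(i)-\alpha=\frac{\Delta U_i}{a(i)}+\frac{\Delta\gamma(i)}{c(i)} .$$
Summing by parts, and using $\gamma(i)-\gamma^*=x_i+\mathcal O(c(i)/a(i))$,
$$\sum_{i<n}(h(i)-\alpha)=\frac{x_n}{c(n)}-\beta\sum_{i<n}\frac{x_i}{i\,c(i)}+\mathcal O(n^\omega).$$
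By (22), the last two terms are $\mathcal O(n^{\beta-\lambda-\epsilon_1})$ for some $\epsilon_1>0$.

By (21), the running average of $h-\alpha$ is therefore at most $n^{-(1-\beta+\lambda)+o(1)}$. By (23), for every small $\epsilon'>0$, it is at least $n^{-(1-\beta+\lambda)-o(1)}$ at some time in each late window $[n^{1-\epsilon'},n]$. These two bounds give the stated exponent of $T(\epsilon)$.

At $\sigma=0.6$ and $\beta=1$, formula (1) gives $\lambda=(K+6)/(15(3K-2))$. ∎
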